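# EXACT THRESHOLDS FOR STRONG CONSISTENCY OF THE NEAREST NEIGHBOR BOOTSTRAP FOR CONDITIONAL QUANTILES

Claude

*Autonomous unpublished manuscript*

SUMMARY. The local bootstrap for a conditional quantile resamples the responses of the $k_n$ nearest neighbors of a point. We find all almost sure limit points of the bootstrap distribution, for arbitrary $k_n\to\infty$ with $k_n=o(n)$ and over any compact set of covariate values. The design density is assumed locally bounded away from zero and infinity, and the conditional distribution continuous, with a positive continuous density, at the quantile. At a fixed point and for nondecreasing $k_n$, almost sure convergence to the normal law holds if and only if $k_n/(\log\log n)^2\to\infty$. If this ratio has lower limit zero, every law with median zero is a limit point. Uniform convergence on a cube holds if and only if $k_n/(\log n)^2\to\infty$, and at the critical rate we find the Hausdorff dimensions of the exceptional sets. Smaller resamples remove both squares, and no rule that sees only the neighbors' responses can do better.

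*AMS Subject Classifications:* 62G09, 62G08, 60F15, 60F10.

*Keywords and Phrases:* conditional quantile, local bootstrap, induced order statistics, strong consistency, large deviations, Hausdorff dimension.

*Short Title:* Thresholds for the Local Bootstrap

## 1. INTRODUCTION

Consider independent copies $(X_i,Z_i)$, $i\ge1$, of a random pair $(X,Z)$ in $R^d\times R$. Write $G(z|x)$ for the conditional distribution function (d.f.) of $Z$ given $X=x$. Fix $p\in(0,1)$, put $q=1-p$, and let

$$\xi(x)=\inf\{z:G(z|x)\ge p\}.\tag{1.1}$$

The nearest neighbor (NN) estimator of $\xi(x)$ is the sample $p$-quantile of the responses of the $k_n$ covariates closest to $x$. For $d=1$, Gangopadhyay and Sen (1988) obtained confidence intervals by resampling these responses. Their justification is an almost sure (a.s.) Bahadur representation for the bootstrap quantile, proved at one point for $k_n$ of order $n^a$, $3/5<a<4/5$.

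Since then, Lee, Song and Whang (2015) have given uniform bootstrap representations for local polynomial quantile estimators, and Goldman and Kaplan (2017) have found coverage errors of intervals based on local order statistics. Falk, Hüsler and Reiss (2010, Theorem 3.5.2) and Bugni, Canay and Kim (2026) bound the Hellinger distance between the neighbors' responses and an i.i.d. sample. Such bounds transfer bootstrap consistency *in probability* at a fixed point, however slowly $k_n$ grows. To our knowledge, no necessary and sufficient condition is known for a.s. or uniform consistency.

For an ordinary sample quantile, the bootstrap is a.s. consistent [Bickel and Freedman (1981), Singh (1981)]. For strong pointwise consistency of NN regression estimates, the critical order of $k_n$ is $\log\log n$ [Devroye (1982)]. We show that the local bootstrap needs the *square* of this order. The reason is that its distribution is governed by about $k^{1/2}$ central spacings. These are atypical with probability $\exp(-ck^{1/2})$, while the neighborhood is renewed about $\log n$ times up to time $n$. We reduce the whole problem to the convergence of one series, with no regularity assumption on $k_n$ or on the compact set of covariate values.

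Several ingredients have precedents. The link between the bootstrap quantile and local empirical increments goes back to Singh (1981). Limit sets defined by the Poisson rate function occur in the nonstandard functional laws of Deheuvels and Mason (1990, 1992). Our treatment of exceptional points adapts ideas of Orey and Taylor (1974) and Khoshnevisan, Peres and Xiao (2000). Smaller resamples for the median were studied by Sakov and Bickel (2000).

Section 2 states the theorems. Section 3 establishes a large deviation principle for the bootstrap distribution and two lemmas on neighborhoods, and derives the limit set from them. The other theorems are proved in Section 4, and Section 5 contains some remarks.

## 2. THE MAIN RESULTS

Let $D\subset R^d$ be nonempty and compact. We write $\Phi$ for the standard normal d.f., $\|\cdot\|$ for the supremum norm, and $[\cdot]$ for the integer part. The conditions are as follows.

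[B1] $X$ has a density, which is bounded away from $0$ and $\infty$ on a neighborhood of $D$.

[B2] For each $x\in D$, the derivative $g(z|x')=\partial G(z|x')/\partial z$ exists in a neighborhood of $(x,\xi(x))$. At that point, $G$ and $g$ are jointly continuous and $g$ is positive.

[B3] The integers $k_n\le n$ are nonrandom, $k_n\to\infty$, and $k_n/n\to0$.

For $d=1$ and $D=\{x_0\}$, conditions [A1] and [A2] of Gangopadhyay and Sen imply [B1] and [B2]. Under [B2], both $\xi(x)$ and $\sigma(x)=(pq)^{1/2}/g(\xi(x)|x)$ are continuous on $D$.

Let $A_{nk}(x)$ be the set of indices of the $k$ points nearest to $x$ among $X_1,\dots,X_n$, with ties broken by index. Put $A_n(x)=A_{nk_n}(x)$.

For a set $A$ of $k$ indices, let $\hat\xi_A$ be the $[kp]$th order statistic of $\{Z_i:i\in A\}$. Draw $m=m(k)$ of these responses with replacement, and let $\xi^*_A$ be the $[mp]$th order statistic of the resample. We allow any integer function with $1\le m(k)\le k$ and $m(k)\to\infty$. The *ordinary* local bootstrap has $m(k)=k$. With $P^*$ denoting resampling probability, define, for large $k$,

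$$H[A,x](t)=P^*\{m^{1/2}(\xi_A^*-\hat\xi_A)\le\sigma(x)t\},\qquad H_{nx}=H[A_n(x),x].\tag{2.1}$$

Next, put

$$v(k)=k\{pq/m(k)\}^{1/2},\qquad v_n=v(k_n),\qquad w_j=\min_{2^j\le n<2^{j+1}}v_n.\tag{2.2}$$

For the ordinary bootstrap, $v_n=(pqk_n)^{1/2}$. For $F\subset D$, let $N_j(F)$ be the largest number of points of $F$ whose mutual distances exceed $2^{-j/d}$. Define

$$\tau(F)=\inf\Big\{a>0:\sum_jN_j(F)e^{-aw_j}<\infty\Big\}\in[0,\infty].\tag{2.3}$$

Two cases are explicit:

$$\tau(\{x\})=\limsup_n\frac{\log\log n}{v_n}\quad\text{if }v_n\text{ is nondecreasing},\tag{2.4}$$

$$\tau(F)=\limsup_n\frac{\log n}{v_n}\quad\text{if }F\text{ has an interior point}.\tag{2.5}$$

In both cases the series converges above the stated value, by comparison. Below that value, $je^{-aw_j}$ does not tend to zero in the first case, and $2^je^{-aw_j}$ does not tend to zero in the second, so the series diverges.

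Let $\mathcal M$ be the compact space of probability laws on $[-\infty,\infty]$, identified with their d.f.'s. We metrize it by $\varrho(H,H')=\int|H-H'|\,d\Phi$. Put $\Lambda(y)=y\log y-y+1$, with $\Lambda(0)=1$. If $H=\Phi\circ\phi$, where $\phi:R\to R$ is nondecreasing and locally absolutely continuous with $\phi(0)=0$, let

$$I(H)=\int_{-\infty}^{\infty}\Lambda(\phi'(t))\,dt.\tag{2.6}$$

Otherwise let $I(H)=\infty$. For $\tau<\infty$ set $\mathcal K(\tau)=\{H:I(H)\le\tau\}$. Let $\mathcal K(\infty)$ consist of all $H\in\mathcal M$ having $0$ as a median.

We call $H$ a *limit point on $F$* if $H_{n_lx_l}\to H$ for some $n_l\to\infty$ and $x_l\in F$. When $F=\{x\}$, we speak of a limit point *at* $x$.

THEOREM 2.1. *Assume* [B1]–[B3], *and let $F\subset D$ be nonempty. With probability one, the set of limit points on $F$ is exactly $\mathcal K(\tau(F))$.*

To describe the effect on intervals, fix $\alpha\in(0,1)$, let $z_\alpha=\Phi^{-1}(1-\alpha/2)$, and put

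$$\rho_{nx}=\{H_{nx}^{-1}(1-\alpha/2)-H_{nx}^{-1}(\alpha/2)\}/(2z_\alpha).$$

This is the length of the bootstrap interval divided by the ideal length $2z_\alpha\sigma(x)k_n^{-1/2}$.

THEOREM 2.2. *Assume* [B1]–[B3], *and let $\tau=\tau(D)$. With probability one,*

$$\limsup_n\sup_{x\in D}\|H_{nx}-\Phi\|=\sup\{|\Phi(y)-\Phi(t)|:t>0,\ y\ge0,\ t\Lambda(y/t)\le\tau\},\tag{2.7}$$

*which vanishes if and only if $\tau=0$. Also, with probability one, the limit points in $(0,\infty)$ of sequences $\rho_{nx_n}$, $x_n\in D$, are exactly the numbers $\rho$ with*

$$2z_\alpha(\rho-1-\log\rho)\le\tau.\tag{2.8}$$

These theorems need no condition on the bias, because the bootstrap is centered at $\hat\xi_A$. Bias enters when $H_{nx_0}$ is compared with the d.f. $L_n$ of $k_n^{1/2}\{\hat\xi_{A_n(x_0)}-\xi(x_0)\}/\sigma(x_0)$. Suppose that

$$P\{Z\le\xi(x_0)\mid |X-x_0|=y\}=p+\{b_0+o(1)\}y^2\quad(y\downarrow0),\qquad b_0\ne0.\tag{2.9}$$

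By Lemma 3.2 of Gangopadhyay and Sen, this holds under their conditions whenever their bias coefficient $\beta(\xi_0)$ is nonzero. The next theorem therefore gives the exact range of their NN method in that case.

THEOREM 2.3. *Assume* [B1]–[B3] *with $D=\{x_0\}$, assume* (2.9), *and let $m(k)=k$. Then $\|H_{nx_0}-L_n\|\to0$ in probability if and only if $k_n=o(n^{4/(4+d)})$. The convergence is almost sure if and only if, in addition, $\tau(\{x_0\})=0$. For $d=1$ and nondecreasing $k_n$, these two conditions read*

$$k_n/n^{4/5}\to0\quad\text{and}\quad k_n/(\log\log n)^2\to\infty.$$

Convergence at all points of $D$, without uniformity, is governed by

$$\tau^*(F)=\inf\Big\{\sup_i\tau(F_i):F=\bigcup_{i\ge1}F_i\Big\}.\tag{2.10}$$

THEOREM 2.4. *Assume* [B1]–[B3]. *If $\tau^*(D)=0$, then with probability one $\|H_{nx}-\Phi\|\to0$ for every $x\in D$. If $0<a<\tau^*(D)$, then with probability one there is an $x\in D$ at which every member of $\mathcal K(a)$ is a limit point.*

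THEOREM 2.5. *Assume* [B1]–[B3], *let $D$ be a closed cube, and suppose that $\tau=\limsup(\log n)/v_n>0$. Fix a subsequence along which $(\log n)/v_n\to\tau$. With probability one:*

(a) *Along this subsequence, $\{H_{nx}:x\in D\}$ converges to $\mathcal K(\tau)$ in Hausdorff distance.*

(b) *The points $x$ at which the set of limit points is all of $\mathcal K(\tau)$ form a residual subset of $D$.*

(c) *If $\tau<\infty$, then for all $H\in\mathcal K(\tau)$ simultaneously, the set of $x\in D$ at which $H$ is a limit point has Hausdorff dimension $d\{1-I(H)/\tau\}$.*

By (a), the ordinary bootstrap is not uniformly consistent on a cube, even in probability, unless $k_n/(\log n)^2\to\infty$. For example, take $p=1/2$, $\alpha=0.05$ and $k_n\sim(\log n)^2$, so that $\tau=2$. The infimum and supremum of $\rho_{nx}$ over the cube then converge a.s. to about $0.30$ and $2.4$.

Finally, we consider other procedures. A *local rule* is a family of d.f.'s $\tilde H_{nx}$, each computed measurably from $X_1,\dots,X_n$ and $\{Z_i:i\in A_n(x)\}$. Its error is $e_n=\sup_{x\in D}\|\tilde H_{nx}-\Phi(\cdot/\sigma(x))\|$. Put $\underline k_j=\min\{k_n:2^j\le n<2^{j+1}\}$, and consider the condition

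$$\sum_jN_j(D)e^{-a\underline k_j}<\infty\quad\text{for every }a>0.\tag{2.11}$$

For a point and nondecreasing $k_n$, it says that $k_n/\log\log n\to\infty$. For a cube, it says that $k_n/\log n\to\infty$.

THEOREM 2.6. *Assume* [B1] *and* [B3].

(a) *If* (2.11) *holds, there is a resample size $m(\cdot)$, depending only on $D$ and $(k_n)$, for which the bootstrap d.f. of $m^{1/2}(\xi^*_{A_n(x)}-\hat\xi_{A_n(x)})$ has $e_n\to0$ a.s. under every $G$ satisfying* [B2].

(b) *If* (2.11) *fails, then for every local rule there is a $G$ under which $\limsup e_n\ge1/5$ on an event of probability at least $1/2$. One may take $Z$ independent of $X$, with a law that is normal or a mixture of two normals.*

## 3. LARGE DEVIATIONS FOR LOCAL BOOTSTRAP DISTRIBUTIONS

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $P_X$ for probability given all the covariates. Under $P_X$, the $Z_i$ are independent with d.f.'s $G(\cdot|X_i)$.

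Since $(pqk)^{1/2}\le v(k)\le(pq)^{1/2}k$, for $0<a'<a$ and $s\ge0$ we have

$$\sum_{k:\,v(k)\ge w}k^se^{-av(k)}\le e^{-a'w}\sum_kk^se^{-(a-a')v(k)}\le Ce^{-a'w}.\tag{3.1}$$

By [B1], there is an $r_0>0$ such that $cr^d\le P\{|X-y|\le r\}\le Cr^d$ for $y\in D$ and $r\le3r_0$. Chernoff's bound then gives a constant $C_1\ge1$ with the following property. If $y\in D$, $u\ge k$ and $r=(C_1u/n)^{1/d}\le r_0$, then

$$P\{\text{fewer than }k\text{ of }X_1,\dots,X_n\text{ lie within }r\text{ of }y\}\le e^{-u/4}.\tag{3.2}$$

The strong law, applied to finite covers of $D$ by small balls, and $k_n/n\to0$ give

$$\sup_{x\in D}\max_{i\in A_n(x)}|X_i-x|\to0\quad\text{a.s.}\tag{3.3}$$

The first two lemmas show that, up to powers of $k$, each dyadic block of time supplies $N_j(F)$ separate neighborhoods. Neither lemma uses $m(k)\to\infty$.

**Lemma 3.1.** *For $y\in D$ and $k\le2^j$, let*

$$\mathcal A(j,y,k)=\{A_{nk}(x):2^j\le n<2^{j+1},\ |x-y|\le2^{-j/d}\}.$$

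*The expected number of sets in $\mathcal A(j,y,k)$ is at most $Ck^{2d+1}$.*

*Proof.* Let $R_k$ be the distance from $y$ to its $k$th neighbor among the first $2^j$ covariates. Let $M$ count the $i<2^{j+1}$ with $|X_i-y|\le R_k+2\cdot2^{-j/d}$. Every set in the family consists of such indices.

The set $A_{nk}(x)$ is determined by which of these $M$ indices are at most $n$, and by the signs of the affine functions $x\mapsto|X_i-x|^2-|X_{i'}-x|^2$. An arrangement of at most $M^2$ hyperplanes has $O(M^{2d})$ faces of all dimensions. Hence the family has at most $CM^{2d+1}$ members.

For $u\ge k$, put $r=(C_1u2^{-j})^{1/d}$. Suppose first that $r\le r_0$. On $\{R_k\le r\}$, $M$ is at most the number of $i<2^{j+1}$ with $|X_i-y|\le3r$, a binomial variable with mean $O(u)$. By (3.2) and Chernoff's bound, $P\{M>C_2u\}\le2e^{-u/4}$ for a large constant $C_2$. If $r>r_0$, then $M\le2^{j+1}\le C_2u$, after enlarging $C_2$. Therefore $EM^{2d+1}\le Ck^{2d+1}$. ∎

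Given $F\subset D$, choose a set $S_j\subset F$ of $N_j(F)$ points with mutual distances exceeding $2^{-j/d}$. By maximality, every point of $F$ is within $2^{-j/d}$ of $S_j$. Choose also $n_j\in[2^j,2^{j+1})$ with $v_{n_j}=w_j$, and write $\kappa_j=k_{n_j}$.

**Lemma 3.2.** *Let $0<a<\tau(F)$. There is a family $\mathcal J$ of pairs $(j,y)$, $y\in S_j$, depending only on the covariates, such that the sets $A_{n_j}(y)$, $(j,y)\in\mathcal J$, are pairwise disjoint and*

$$\sum_{(j,y)\in\mathcal J}e^{-aw_j}=\infty\quad\text{a.s.}$$

*Proof.* We consider only large $j$. Attach to each pair the box

$$Q(j,y)=(n_j\kappa_j^{-2},\,n_j]\times\{x:|x-y|\le(C_1\kappa_j/n_j)^{1/d}\}.$$

Call the pair *confined* if $(i,X_i)\in Q(j,y)$ for all $i\in A_{n_j}(y)$. The set $A_{n_j}(y)$ is a uniformly distributed $\kappa_j$-subset of $\{1,\dots,n_j\}$. Together with (3.2), this gives

$$P\{(j,y)\text{ is not confined}\}\le\kappa_j^{-1}+e^{-\kappa_j/4}\to0.\tag{3.4}$$

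List the pairs in order of nondecreasing $w_j$, which is possible because $w_j\to\infty$. Keep a pair if its box is disjoint from the boxes of all pairs kept earlier. This selection is nonrandom. Assign each pair $(j,y)$ to a kept pair $(i,y')$ with $w_i\le w_j$ whose box meets its own.

Fix a kept pair $(i,y')$ and an integer $k$. We count the pairs $(j,y)$ with $\kappa_j=k$ that are assigned to it. The inequality $w_i\le w_j$ implies $\kappa_i\le k^2$. Since the time intervals meet, $k^{-4}\le n_j/n_i\le k^2$, which leaves $O(\log k)$ values of $j$. Since the balls meet, $|y-y'|\le2(C_1k^4/n_j)^{1/d}$, which leaves $O(k^4)$ points $y\in S_j$ for each $j$. The count is thus at most $Ck^5$.

Take $a<b<\tau(F)$. By (3.1),

$$\infty=\sum_jN_j(F)e^{-bw_j}\le\sum_{(i,y')\text{ kept}}\ \sum_{k:\,v(k)\ge w_i}Ck^5e^{-bv(k)}\le C\sum_{(i,y')\text{ kept}}e^{-aw_i}.$$

Let $\mathcal J$ consist of the kept pairs that are confined. Their index sets are disjoint because their boxes are. Give $(j,y)$ the weight $e^{-aw_j}$. By (3.4), the share of the weight of the first $l$ kept pairs that falls on unconfined pairs tends to zero in mean as $l\to\infty$. Hence $\mathcal J$ has infinite weight a.s. ∎

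We turn to the functional $I$. For a rational grid $T=\{t_0<\dots<t_r\}$ containing $0$, put $s_l=t_l-t_{l-1}$. For a nondecreasing real function $\phi$ on the rationals, let

$$I_T(\phi)=\sum_ls_l\,\Lambda\big(\{\phi(t_l)-\phi(t_{l-1})\}/s_l\big)$$

if $\phi(0)=0$, and let $I_T(\phi)=\infty$ otherwise.

**Lemma 3.3.** (a) *If $\sup_TI_T(\phi)<\infty$, then $\phi$ extends to a locally absolutely continuous function on $R$. For every nondecreasing, locally absolutely continuous $\phi$ with $\phi(0)=0$, the supremum equals $\int\Lambda(\phi')$.*

(b) *If $I(H)<\infty$, then $H$ is a continuous proper d.f. Moreover, $\mathcal K(0)=\{\Phi\}$.*

(c) *For $0<\tau\le\infty$, every member of $\mathcal K(\tau)$ lies in the closure of $\{I<\tau\}$.*

*Proof.* (a) For every $L$ there is a $C_L$ with $y\le C_L+\Lambda(y)/L$. The increase of $\phi$ over disjoint rational intervals of total length $s$ is therefore at most $C_Ls+\sup_TI_T(\phi)/L$. This gives absolute continuity. Jensen's inequality gives $I_T(\phi)\le\int\Lambda(\phi')$. Fatou's lemma, along grids that expand and whose mesh tends to zero, gives the reverse inequality for the supremum.

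(b) By Jensen's inequality, $|t|\Lambda(\phi(t)/t)\le I(H)$, so $\phi(t)/t\to1$ as $|t|\to\infty$. Also, $\Lambda$ vanishes only at $1$.

(c) For finite $\tau$, replace $\phi(t)$ by $\theta\phi(t)+(1-\theta)t$ and let $\theta\uparrow1$. By convexity, the new value of $I$ is at most $\theta\tau$. For $\tau=\infty$, interpolate linearly the truncated values of $\Phi^{-1}\circ H$ at the nonzero points of a large, fine grid, and the value $0$ at $0$. Continue with slope one outside the grid. The result is nondecreasing because $0$ is a median of $H$, and it has finite $I$. ∎

For a set $A$ of $k$ indices, define

$$\phi_A(t)=\frac{\#\{i\in A:Z_i\le\hat\xi_A+\sigma(x)tm^{-1/2}\}-[kp]}{v(k)}.$$

Let $\hat G_A$ be the empirical d.f. of the responses in $A$, and let $U$ be the $[mp]$th order statistic of $m$ independent uniform variables. Then $P^*\{\xi_A^*\le z\}$ is the d.f. of $U$ evaluated at $\hat G_A(z)$. The d.f. of $(m/pq)^{1/2}(U-p)$ tends uniformly to $\Phi$, and $v(k)\to\infty$. Consequently

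$$\|H[A,x]-\Phi\circ\phi_A\|\le\eta(k),\tag{3.5}$$

where $\eta(k)\to0$ is nonrandom and does not depend on $A$ or $x$.

THEOREM 3.1. *Assume* [B2]. *The functional $I$ is lower semicontinuous on $\mathcal M$. Let $\mathcal C\subset\mathcal M$ be closed and $\mathcal O\subset\mathcal M$ open, and let $a<\inf_{\mathcal C}I$ and $b>\inf_{\mathcal O}I$ be real numbers. There are $k_0$ and $\delta>0$ such that*

$$P_X\{H[A,x]\in\mathcal C\}\le e^{-av(k)},\qquad P_X\{H[A,x]\in\mathcal O\}\ge e^{-bv(k)},\tag{3.6}$$

*whenever $x\in D$, $|A|=k\ge k_0$ and $\max_{i\in A}|X_i-x|\le\delta$.*

*Proof.* By compactness of $D$, it suffices to consider a sequence of fixed configurations in which $k\to\infty$, $x\to x_0\in D$ and $\max_{i\in A}|X_i-x_0|\to0$. We prove a large deviation principle (LDP) with speed $v=v(k)$ and rate $I$ along any such sequence.

Write $\xi_0=\xi(x_0)$ and $g_0=g(\xi_0|x_0)$. By [B2], $\epsilon=\max_{i\in A}|G(\xi_0|X_i)-p|\to0$. By the mean value theorem,

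$$G(z'|X_i)-G(z|X_i)=\{g_0+o(1)\}(z'-z),\tag{3.7}$$

uniformly in $i\in A$, as $z,z'\to\xi_0$.

Put $u=\epsilon^{1/2}+m^{-1/8}$ and $\Omega=\{|\hat\xi_A-\xi_0|\le u\}$. Eventually $G(\xi_0+u|X_i)\ge p+g_0u/2$ and $G(\xi_0-u|X_i)\le p-g_0u/2$ for all $i\in A$. Hoeffding's inequality gives $P_X(\Omega^c)\le2e^{-cku^2}$. Since $ku^2/v\ge m^{1/4}\to\infty$, conditioning on $\Omega$ does not affect an LDP with speed $v$.

On $\Omega$, a.s. exactly one response equals $\hat\xi_A$. Condition further on its index, on its value $y$, and on which $[kp]-1$ responses lie below it. The other responses are then independent, each having its own law restricted to the prescribed side of $y$.

Fix a grid $T$, and let $V_l$ count the responses in the cell

$$\big(y+\sigma(x)t_{l-1}m^{-1/2},\ y+\sigma(x)t_lm^{-1/2}\big].$$

By (3.7), each of the $k-[kp]$ upper responses falls in a given cell to the right of $y$ with probability $\{1+o(1)\}s_lv/(qk)$. For a lower response and a cell to the left, the probability is $\{1+o(1)\}s_lv/(pk)$. These estimates are uniform in the conditioning. As $v/k\to0$, multiplying the moment generating functions gives

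$$v^{-1}\log E_X\Big\{\exp\Big(\sum_l\theta_lV_l\Big)\,\Big|\,\Omega\Big\}\to\sum_ls_l(e^{\theta_l}-1)\qquad\text{for all }\theta\in R^r.$$

We now use three standard results from Dembo and Zeitouni (1998).

First, the limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem (their Theorem 2.3.6), $(V_l/v)$ obeys an LDP whose rate is the Legendre transform of this limit. On $\Omega$, $\phi_A(0)=0$ and $V_l/v=\phi_A(t_l)-\phi_A(t_{l-1})$. Thus $(\phi_A(t))_{t\in T}$ obeys an LDP with rate $I_T$, and this rate has compact level sets.

Second, by the Dawson–Gärtner theorem (their Theorem 4.6.1), these finite-dimensional LDPs give one for $\phi_A$ in the space of nondecreasing functions on the rationals, under pointwise convergence. Its rate is $\sup_TI_T$, again with compact level sets.

Third, the map $\phi\mapsto\Phi(\phi(\cdot+))$ from this space into $\mathcal M$ is continuous. By the contraction principle (their Theorem 4.2.1) and Lemma 3.3(a), $\Phi\circ\phi_A$ obeys an LDP with rate $I$, and $I$ has compact level sets. By (3.5), the same LDP holds for $H[A,x]$. ∎

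**Proof of Theorem 2.1.** Write $\tau=\tau(F)$, and fix a countable base $\mathcal B$ of $\mathcal M$. Since $\sigma$ is positive and uniformly continuous on $D$,

$$\sup_A\varrho(H[A,x],H[A,y])\to0\quad\text{as }|x-y|\to0,\quad x,y\in D.\tag{3.8}$$

We first exclude limit points outside $\mathcal K(\tau)$. The function $\phi_A$ is negative for $t<0$ and nonnegative for $t\ge0$. By (3.5), every limit point has $0$ as a median. This settles the case $\tau=\infty$.

For a closed set $\mathcal C$, take $0<a'<a<\inf_{\mathcal C}I$, and let $\delta$ be as in Theorem 3.1. Let $W_j$ be the set of $y\in S_j$ for which there are $k\le2^j$ and $A\in\mathcal A(j,y,k)$ with

$$v(k)\ge w_j,\qquad\max_{i\in A}|X_i-y|\le\delta,\qquad H[A,y]\in\mathcal C.$$

The families $\mathcal A(j,y,k)$ depend only on the covariates. Hence Lemma 3.1, (3.6) and (3.1) give, for large $j$,

$$E|W_j|\le N_j(F)\sum_{k:\,v(k)\ge w_j}Ck^{2d+1}e^{-av(k)}\le CN_j(F)e^{-a'w_j}.\tag{3.9}$$

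If $\inf_{\mathcal C}I>\tau$, we may take $a'>\tau$, and then $W_j$ is a.s. empty for large $j$. By (3.3) and (3.8), no limit point lies in the interior of $\mathcal C$. By lower semicontinuity, each $H$ with $I(H)>\tau$ belongs to a member of $\mathcal B$ whose closure is such a set $\mathcal C$. So a.s. all limit points lie in $\mathcal K(\tau)$.

Conversely, let $\mathcal O$ be open with $\inf_{\mathcal O}I<b<\tau$. Take the family $\mathcal J$ of Lemma 3.2 for the exponent $b$. Under $P_X$, the events $\{H_{n_jy}\in\mathcal O\}$, $(j,y)\in\mathcal J$, are independent. By (3.3) and (3.6), all but finitely many have probability at least $e^{-bw_j}$. The second Borel–Cantelli lemma shows that a.s.

$$H_{n_jy}\in\mathcal O\quad\text{for infinitely many pairs }(j,y),\ y\in S_j.\tag{3.10}$$

If $\tau>0$, Lemma 3.3(c) shows that (3.10) applies to every member of $\mathcal B$ that meets $\mathcal K(\tau)$. Hence a.s. every member of $\mathcal K(\tau)$ is a limit point. If $\tau=0$, compactness supplies a limit point, and it can only be $\Phi$. ∎

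## 4. PROOFS OF THEOREMS 2.2 THROUGH 2.6

**Proof of Theorem 2.2.** Let $\tau<\infty$. By Lemma 3.3(b) and Pólya's theorem, convergence to a member of $\mathcal K(\tau)$ is uniform. By Theorem 2.1 and compactness, the left side of (2.7) is therefore $\sup_{H\in\mathcal K(\tau)}\|H-\Phi\|$.

For $t>0$, the least value of $I$ subject to $\phi(t)=y$ is $t\Lambda(y/t)$. This is a lower bound by Jensen's inequality, and it is attained with slope $y/t$ on $[0,t]$ and slope one elsewhere. Negative $t$ are symmetric, and (2.7) follows.

For $\tau=\infty$, both sides equal $1/2$. Indeed, (3.5) and the sign of $\phi_A$ bound the left side by $1/2$, while the unit mass at $0$ is a limit point.

Now let $\rho$ be a limit point of $\rho_{nx_n}$, with $\tau<\infty$. Along a subsequence, $H_{nx_n}\to\Phi\circ\phi\in\mathcal K(\tau)$ uniformly, and the two quantiles converge to finite limits $t_-$ and $t_+$. Then $\phi(t_\pm)=\pm z_\alpha$ and $t_+-t_-=2z_\alpha\rho$. Jensen's inequality gives

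$$\tau\ge2z_\alpha\rho\,\Lambda(1/\rho)=2z_\alpha(\rho-1-\log\rho).$$

Conversely, for any $\tau\le\infty$, suppose that $\rho$ satisfies (2.8). Take $\phi$ with slope $1/\rho$ on $[-\rho z_\alpha,\rho z_\alpha]$ and slope one elsewhere. Then $\Phi\circ\phi$ is a limit point. It is strictly increasing, so the quantiles also converge, and $\rho$ is a limit point. ∎

**Proof of Theorem 2.3.** By Theorem 3.1, (3.3) and Lemma 3.3(b), $\|H_{nx_0}-\Phi\|\to0$ in probability. In view of Theorem 2.2 and (2.4), it remains to show that $L_n\to\Phi$ if and only if $k_n=o(n^{4/(4+d)})$.

Write $k=k_n$ and $Y_i=|X_i-x_0|$. Given the distances, the responses are independent, and the law of $Z_i$ is a mixture of the laws $G(\cdot|x)$ with $|x-x_0|=Y_i$. Consider the number of neighbors with $Z_i\le\xi(x_0)+\sigma(x_0)tk^{-1/2}$. By (2.9), (3.3) and (3.7), it has conditional variance $kpq\{1+o(1)\}$ and conditional mean $kp+(kpq)^{1/2}\{t+b_n+o(1)\}$, where

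$$b_n=\{b_0+o(1)\}(kpq)^{-1/2}\sum_{i\in A_n(x_0)}Y_i^2.$$

The Berry–Esseen theorem gives $L_n(t)=E\Phi(t+b_n)+o(1)$.

By [B1], with probability tending to one, the $[k/2]$th and $k$th smallest distances lie between two constant multiples of $(k/n)^{1/d}$. On that event, for large $n$, $b_n/b_0$ lies between two positive constant multiples of $k^{1/2}(k/n)^{2/d}$. If this quantity tends to zero, then $L_n\to\Phi$. Otherwise $L_n(0)$ does not tend to $1/2$. ∎

**Proof of Theorem 2.4.** If $\tau^*(D)=0$, then for each $l$ the set $D$ is a countable union of sets with $\tau\le1/l$. By Theorem 2.1, a.s. every limit point at every $x\in D$ lies in $\bigcap_l\mathcal K(1/l)=\{\Phi\}$.

Now let $0<a<\tau^*(D)$. The function $\tau^*$ is monotone, and its value on a countable union is the supremum of its values on the parts. Remove from $D$ all rational open balls $B$ with $\tau^*(D\cap B)\le a$. The remainder $F$ is compact, and $\tau^*(D\setminus F)\le a$. Hence $F$ is nonempty, and $\tau(F\cap B)>a$ for every rational open ball $B$ that meets $F$.

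Let $\mathcal O\in\mathcal B$ meet $\mathcal K(a)$, and let $l\ge1$. Define $U(\mathcal O,l)$ to be the set of $x\in F$ such that, for some $n\ge l$, the distances $|X_i-x|$, $i\le n$, are distinct and $H_{nx}\in\mathcal O$. By (3.8), this set is open in $F$.

It is also a.s. dense in $F$. To see this, apply (3.10) to each $F\cap B$, and note that a.s. no ties occur at the countably many nonrandom points used there. By Baire's theorem, the intersection of the sets $U(\mathcal O,l)$ is a.s. residual in $F$, and so nonempty. At each of its points, every member of $\mathcal K(a)$ is a limit point. ∎

For Theorem 2.5 we need to know how densely the exceptional points occur. Let $B(y,r)$ denote a closed ball, and put

$$r_n=\{(\log n)^3/n\}^{1/d},\qquad\epsilon_n=r_n(\log n)^{-7}.$$

**Lemma 4.1.** *In the setting of Theorem* 2.5, *let $0<\theta<1$, and let $\mathcal O$ be open with $\inf_{\mathcal O}I<\theta\tau$. Divide $D$ into congruent subcubes of side $\ell_n\sim n^{-(1-\theta)/d}$. With probability one, for all large $n$ in the given subsequence, every subcube contains a ball $B(y',\epsilon_n)$ on which $A_n(\cdot)$ is constant and for which $H_{ny'}\in\mathcal O$.*

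*Proof.* Along the subsequence, $k_n\le v_n^2/(pq)=O((\log n)^2)$. By Chernoff's bound and a union bound over a grid of $O(n)$ centers, the following holds a.s. for large $n$. For every $x\in D$, the ball $B(x,r_n)$ contains at least $k_n$ of $X_1,\dots,X_n$, and $B(x,2r_n)$ contains at most $C(\log n)^3$ of them.

Each subcube contains at least $cn^\theta(\log n)^{-3}$ disjoint balls $B(y,2r_n)$. All neighbors of points of $B(y,r_n)$ lie in $B(y,2r_n)$. The covariates in this larger ball define $O((\log n)^6)$ bisecting hyperplanes. The $\epsilon_n$-neighborhoods of these hyperplanes cover a fraction $O(1/\log n)$ of $B(y,r_n/2)$. We may therefore select, from the covariates alone, a point $y'\in B(y,r_n/2)$ such that $A_n(\cdot)$ is constant on $B(y',\epsilon_n)$. Different balls give disjoint index sets.

Choose $\inf_{\mathcal O}I<b<\theta\tau$ and $b/\tau<\theta'<\theta$. Under $P_X$, the events $\{H_{ny'}\in\mathcal O\}$ are independent. By (3.6), for large $n$ each has probability at least $e^{-bv_n}\ge n^{-\theta'}$. The conditional probability that some subcube has no success is at most $Cn\exp\{-cn^{\theta-\theta'}(\log n)^{-3}\}$, which is summable. ∎

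**Proof of Theorem 2.5.** We work on the event where Lemma 4.1 holds for all admissible $\mathcal O\in\mathcal B$ and rational $\theta$.

(a) By Theorem 2.1, (2.5) and compactness, $\sup_{x\in D}\varrho(H_{nx},\mathcal K(\tau))\to0$ a.s. For the other direction, cover $\mathcal K(\tau)$ by finitely many members of $\mathcal B$ that meet it and have small diameter. By Lemmas 3.3(c) and 4.1, each contains some $H_{nx}$ for all large $n$ in the subsequence.

(b) By (2.5), $\tau(D\cap B)=\tau$ for every open ball $B$ that meets $D$. The category argument in the proof of Theorem 2.4 thus applies with $F=D$ and, by Lemma 3.3(c), with all $\mathcal O\in\mathcal B$ that meet $\mathcal K(\tau)$. Theorem 2.1 excludes other limit points.

(c) Let $D(H)$ be the set in question. It is nonempty by (b).

For the upper bound we may assume $I(H)>0$. Let $\mathcal C$ be the closure of a member of $\mathcal B$ that contains $H$, and let $0<a'<\inf_{\mathcal C}I$ be rational. By (3.3) and (3.8), every $x\in D(H)$ is within $2^{-j/d}$ of $W_j$ for infinitely many $j$. Since $w_j\ge(j\log2)/\{\tau+o(1)\}$, (3.9) gives

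$$E\sum_j|W_j|2^{-j\gamma/d}<\infty\quad\text{for }\gamma>d(1-a'/\tau).$$

Thus $\dim D(H)\le d(1-a'/\tau)$, outside a null set that depends only on $\mathcal C$ and $a'$. There are countably many such pairs, and lower semicontinuity lets $a'$ approach $I(H)$. This proves the upper bound for all $H$ simultaneously.

For the lower bound we may assume $I(H)<\tau$. Take a rational $\theta$ with $I(H)/\tau<\theta<1$, and let $0<\gamma<d(1-\theta)$. Then $\ell_n^d=o(\epsilon_n^\gamma)$. Choose sets $\mathcal O_l\in\mathcal B$ shrinking to $H$.

We build a nested family of balls. At level $l$, apply Lemma 4.1 to $\mathcal O_l$ at a large sample size $n(l)$, and write $\epsilon(l)=\epsilon_{n(l)}$ and $\ell(l)=\ell_{n(l)}$. Retain one ball from each subcube that lies inside a retained ball of level $l-1$; at level one, use all subcubes. Start with unit mass, and split the mass of each ball equally among its successors. If $n(l)$ grows fast enough, the largest mass $\mu_l$ of a ball of level $l$ satisfies

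$$\mu_l\le C\mu_{l-1}\{\ell(l)/\epsilon(l-1)\}^d\le\epsilon(l)^\gamma.$$

A ball of radius $r\in[\epsilon(l),\epsilon(l-1))$ meets at most $C\{1+(r/\ell(l))^d\}$ subcubes of level $l$. Its mass is therefore at most

$$C\epsilon(l)^\gamma+C\epsilon(l-1)^\gamma\{r/\epsilon(l-1)\}^d\le Cr^\gamma.$$

By the mass distribution principle, the limit set of the construction has dimension at least $\gamma$. By (3.8), it is contained in $D(H)$. Let $\gamma\uparrow d(1-\theta)$ and $\theta\downarrow I(H)/\tau$. ∎

**Proof of Theorem 2.6.** (a) By (2.11), there are positive integers $K_l$ with $K_{l+1}\ge2K_l$ and

$$\sum_{j:\,\underline k_j\ge K_l}N_j(D)e^{-\underline k_j/l}\le2^{-l}.$$

Set $m(k)=l$ for $K_l\le k<K_{l+1}$, and $m(k)=1$ for $k<K_1$. If $k\ge k'\ge K_1$, then

$$m(k)/m(k')\le2^{m(k)-m(k')}\le2k/k',$$

so $v(k)\ge v(k')/2$. Hence, for any $a>0$ and all large $j$,

$$aw_j\ge av(\underline k_j)/2\ge\underline k_j/m(\underline k_j).$$

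Grouping the terms of (2.3) by the value of $m(\underline k_j)$ shows that the series converges. Thus $\tau(D)=0$, and Theorem 2.2 applies.

(b) Apply Lemma 3.2 with $m\equiv1$, so that $\kappa_j=\underline k_j$. It gives an $a>0$ and a family $\mathcal J$ of disjoint neighborhoods with $\sum_{\mathcal J}e^{-a\underline k_j}=\infty$ a.s.

Let $g_1$ be a normal density with $p$-quantile $0$, and put

$$g_2(z)=e^{-a}g_1(z)+(1-e^{-a})\lambda g_1(\lambda z).$$

This density also has $p$-quantile $0$. Let $\sigma_i=(pq)^{1/2}/g_i(0)$, and choose $\lambda$ so large that $\|\Phi(\cdot/\sigma_1)-\Phi(\cdot/\sigma_2)\|>2/5$.

Under $P^{(i)}$, let $Z$ have density $g_i$ and be independent of $X$. Let $\Gamma_i(j,y)$ be the event $\{\|\tilde H_{n_jy}-\Phi(\cdot/\sigma_i)\|>1/5\}$. At least one of $\Gamma_1(j,y)$ and $\Gamma_2(j,y)$ always occurs. Both involve only $\underline k_j$ responses, and $g_2\ge e^{-a}g_1$. Therefore

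$$P_X^{(1)}\{\Gamma_1(j,y)\}+P_X^{(2)}\{\Gamma_2(j,y)\}\ge e^{-a\underline k_j}.$$

So for almost every covariate sequence, at least one of the two series $\sum_{\mathcal J}P_X^{(i)}\{\Gamma_i(j,y)\}$ diverges. The covariates have the same law in both models. Hence, for some fixed $i$, the $i$th series diverges with probability at least $1/2$. Its events are conditionally independent, and the second Borel–Cantelli lemma completes the proof. ∎

## 5. REMARKS

1. Suppose that the conditional laws are continuous. Given the data, the linear term in Theorem 2.5 of Gangopadhyay and Sen is a rescaled binomial variable whose success probability is within $1/k$ of $q$. A remainder that is a.s. $o(k^{-1/2})$ in bootstrap probability would thus force $H_{nx_0}\to\Phi$ a.s. By Theorem 2.2, no representation of this kind holds when $\tau(\{x_0\})>0$, however smooth the model is.

2. The bound (3.9) sums over all larger neighborhood sizes. Hence, if $m(k)=k$ and $\tau(D)=0$, the convergence to $\Phi$ is also uniform over $k_n\le k\le k_n'$, for any $k_n'=o(n)$. It therefore persists when $k$ is chosen from the data within this range.

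3. If $(\log n)/v_n\to\lambda\in(0,\infty)$, then $\tau(D)$ equals $\lambda/d$ times the upper box dimension of $D$. Likewise, $\tau^*(D)$ equals $\lambda/d$ times its packing dimension. Uniform convergence and convergence at every point are thus different requirements.

4. The failures found here concern a whole sample path, or many covariate values at once. In the setting of Theorem 2.3, an interval at one prescribed point and sample size has asymptotically correct coverage whenever $k_n\to\infty$ and $k_n=o(n^{4/(4+d)})$. We have not treated the kernel version of the local bootstrap, in which the number of neighbors is random.
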